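# CONE-MAXIMAL POINTS AND METRIZABILITY OF THE MACKEY TOPOLOGY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sterna-Karwat gave a condition (∗) on a convex cone which guarantees a maximal point in every nonempty compact set, and showed it to be necessary in metrizable spaces. We ask what the necessity of (∗) says about the space. Consider a real Hausdorff locally convex space whose weak\* dual is Souslin, or whose strong dual has a bounded resolution, or which has a fundamental bounded resolution. We prove that (∗) is necessary in such a space if and only if its Mackey topology is metrizable. Some restriction on the space is needed, and whether (∗) is necessary in $C_p(X)$ for some uncountable $X\subseteq[0,1]$ is independent of ZFC.

## 1. Introduction

This note concerns the spaces in which a known criterion for the existence of cone-maximal points is exact. In what follows $Y$ is a real Hausdorff locally convex space, and its dual $Y'$ carries the weak\* topology. A convex cone $C\subseteq Y$ always contains $0$, and $x\le y$ stands for $y-x\in C$. The cone is *pointed* if $C\cap(-C)=\{0\}$.

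For $B\subseteq Y$, let $E_C(B)$ consist of those $x\in B$ for which $y\in B$ and $x\le y$ imply $y\le x$. We call $C$ *admissible* if $E_C(B)\ne\emptyset$ for all nonempty compact $B\subseteq Y$.

Closures and absolute polars are written $\bar A$ and $A^\circ$. A *disc* is a nonempty absolutely convex set, and a *barrel* is a closed absorbing disc. A sequence $(d_k)$ is *Mackey null* if $(r_kd_k)$ is bounded for some positive numbers $r_k\to\infty$. By $C_p(X)$ we mean the continuous real functions on a Tychonoff space $X$, with pointwise convergence.

Hartley [12] proved that all convex cones in $\mathbf R^n$ are admissible, and Corley [6] asked about infinite dimensions. Borwein [3] settled the case of closed cones. Sterna-Karwat [20] then showed that the following condition implies admissibility:

> (∗) There is no closed linear subspace $L$ such that $\overline{C\cap L}$ is a linear subspace while $C\cap L$ is not.

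For later existence results see [11, 16, 19, 21]. In [20] the converse was proved for metrizable spaces and left open for the others. A single counterexample is easy to find, and we claim no novelty for it. In the space of finite sequences with its finest locally convex topology, compact sets are finite-dimensional, so even a dense pointed cone is admissible [20, Corollary 2.3]. We therefore regard the converse as a property of the space:

> (N) Every admissible convex cone in $Y$ satisfies (∗).

Our question is the following.

*Does* (N) *force $Y$ to have the same closed convex sets as some metrizable locally convex topology?*

The answer is affirmative under any one of three countability hypotheses, (H1)–(H3) below, which cover most of the usual spaces of analysis (Theorem 2.3). For such spaces (N) is equivalent to metrizability of the Mackey topology $\tau(Y,Y')$, and also to the property

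> (S) Every point in the closure of a convex set $A\subseteq Y$ is the limit of a sequence from $A$.

The main step needs no countability hypothesis. It shows that (N) implies a principle of condensation of singularities (Theorem 2.2).

The closest earlier results concern sequential closures. Cascales, Kąkol and Saxon [4] proved that Fréchet–Urysohn spaces in the class $\mathfrak G$ of [5] are metrizable. Todorčević and Uzcátegui [22] proved the same for countable groups with analytic topology. By a theorem of Ostrovskii [17], the weak\* dual of a Banach space has (S) only if the space is reflexive. Theorem 2.3 contains the first and the last of these results, since Fréchet–Urysohn locally convex spaces are bornological and hence carry their Mackey topology. As in [4], we pass through a Baire-type property. Here, however, no convergent sequences are given, and they have to be extracted from compact sets without maximal points.

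## 2. Results

Our starting point is [20, Theorem 2.2 and Proposition 2.1].

**THEOREM 2.1** (Sterna-Karwat). *In a Hausdorff topological linear space, convex cones satisfying* (∗) *are admissible. If the space is metrizable, there are no other admissible cones.*

We shall use (N) in the following form: *a pointed convex cone $C\neq\{0\}$ with linear closure is not admissible.*

A *resolution* of a set is a cover $\{A_\alpha:\alpha\in\mathbf N^{\mathbf N}\}$ by subsets such that $A_\alpha\subseteq A_\beta$ whenever $\alpha\le\beta$ coordinatewise. Our hypotheses are:

- **(H1)** $Y'$ is Souslin, that is, a continuous image of $\mathbf N^{\mathbf N}$.
- **(H2)** $Y'$ has a resolution by strongly bounded sets, that is, sets uniformly bounded on each bounded subset of $Y$.
- **(H3)** $Y$ has a fundamental bounded resolution, that is, a resolution by bounded sets such that every bounded set lies in one of them.

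**REMARK 2.1.** A space belongs to $\mathfrak G$ if its dual has a resolution by sets whose countable subsets are equicontinuous. So (H2) holds in $\mathfrak G$, which contains the (LF)-spaces, the (DF)-spaces and the space of distributions. By a theorem of Valdivia, (H3) holds in every sequentially complete space having a resolution by bounded sets, in particular in every sequentially complete Souslin space. See [7, 13] for these facts.

Call a subset of $Y'$ *small* if countably many compact discs of $Y'$ cover it. Countable unions of small sets are small.

**REMARK 2.2.** The Mackey topology is metrizable if and only if $Y'$ is small (cf. [18, Proposition 1]). In one direction, take the polars of a countable base at $0$. In the other, uniform convergence on countably many compact discs covering $Y'$ defines a metrizable topology. It is compatible with the duality by the Mackey–Arens theorem, and metrizable locally convex topologies are Mackey.

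The first lemma is a form of the maximality argument of Bishop and Phelps [2].

**LEMMA 2.1.** *Let $V$ be a closed disc with gauge $p$, and let $Z=\operatorname{span}V$. Let $C$ be a closed convex cone in the seminormed space $(Z,p)$, and suppose that $G\ge p$ on $C$ for some $p$-continuous linear functional $G$ on $Z$. If $B\subseteq Y$ is compact, $0\in B$, and $V$ absorbs $B\cap C$, then $E_C(B)\ne\emptyset$.*

PROOF. Let $\Gamma\subseteq B\cap C$ be a nonempty chain, and put $s=\sup G(\Gamma)<\infty$. As a net, $\Gamma$ has a cluster point $z\in B$, and $z\in Z$ because $V$ is closed. For $x\le y$ in $\Gamma$ we have
$$p(y-x)\le G(y)-G(x)\le s-G(x).$$
Since $p$ is lower semicontinuous, $p(z-x)\le s-G(x)$. Thus the net converges to $z$ in $(Z,p)$. As $C$ is closed there, $z$ is an upper bound of $\Gamma$ in $B\cap C$. Zorn's lemma gives a point of $E_C(B\cap C)$, and this set is contained in $E_C(B)$. ■

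**EXAMPLE 2.1.** In $C_p([0,1])$ the cone $C=\{y:\int_0^1y\ge\frac12\|y\|_\infty\}$ is pointed. It is dense, since a function equal to a large constant off a set of small measure can take prescribed values at finitely many points.

Let $B$ be compact with $0\in B$. If $y_k\in B\cap C$ and $\|y_k\|_\infty\to\infty$, then the functions $y_k/\|y_k\|_\infty$ tend to $0$ pointwise and have integrals at least $\frac12$. This contradicts dominated convergence. So $B\cap C$ is uniformly bounded and Lemma 2.1 applies. By translation, $C$ is admissible, although it violates (∗). ■

We now collect some consequences of (N).

**LEMMA 2.2.** *Let $Y$ have* (N).

(i) *Every infinite-dimensional subspace of $Y$ contains a bounded linearly independent sequence.*

(ii) *If $W$ is a closed bounded disc, $A\subseteq W$ is convex, $0\in\bar A$ and $\eta>0$, then $A+\eta W$ contains a Mackey null sequence.*

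(iii) *A discontinuous linear functional $F$ on $Y$ has a discontinuous restriction to some compact set $K$. For every such $K$, some multiple of the closed absolutely convex hull of $K$ contains a Mackey null sequence $(d_k)$ with $F(d_k)\ge1$.*

PROOF. (i) Take linearly independent $e_1,e_2,\dots$ in the subspace. Put $Z_n=\operatorname{span}\{e_1,\dots,e_n\}$ and $Z=\bigcup Z_n$. Let $C$ consist of $0$ and the vectors of $Z$ whose last nonzero coordinate is positive (cf. [14]). This cone is pointed and dense in $Z$.

Suppose that every bounded subset of $Z$ lies in some $Z_n$. If $B$ is compact and contains $0$, then $B\cap Z=B\cap Z_n$ for some $n$. Maximize the coordinates $n,n-1,\dots,1$ successively on this compact set. The resulting point belongs to $E_C(B)$. Hence $C$ is admissible, contrary to (N).

(ii) We may assume $0\notin A+\eta W$, since otherwise the zero sequence will do. The gauge $q$ of $W$ is a norm on $Z=\operatorname{span}W$. Separating $A$ from $\eta W$, we find a linear functional $G$ of norm one on $(Z,q)$ with $G\ge\eta$ on $A$.

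Let $A_1$ be the $q$-closure of $A+\frac\eta2W$. Then $A_1\subseteq A+\eta W$, and on $A_1$ we have $G\ge\eta/2$ and $q\le1+\eta$. Consequently $C=[0,\infty)A_1$ is a pointed $q$-closed convex cone on which a multiple of $G$ dominates $q$. Since $0\in\bar A$, we have $\frac\eta2W\subseteq\bar C$, and so $\bar C=\bar Z$.

By (N), there is a nonempty compact $B$ with $E_C(B)=\emptyset$, and we may assume $0\in B$. By Lemma 2.1, $q$ is unbounded on $B\cap C$. Hence $r_ka_k\in B$ for some $a_k\in A_1$ and $r_k\to\infty$. The sequence $(a_k)$ is Mackey null.

(iii) The cone $\{0\}\cup\{F>0\}$ is pointed and dense. It would be admissible if $F$ attained its maximum on every nonempty compact set. This proves the first assertion.

Let $W$ be the closed absolutely convex hull of $K$. If $F$ is unbounded on $W$, take $d_k=w_k/k$ with $w_k\in W$ and $F(w_k)\ge k$. Suppose that $F$ is bounded on $W$. There are $c>0$ and a net $x_i\to x$ in $K$ with $|F(x_i-x)|\ge2c$. The points $\pm\frac12(x_i-x)$ show that $0$ is in the closure of $A=\{y\in W:F(y)\ge c\}$. Apply (ii) with $\eta\sup_W|F|\le c/2$, and multiply the resulting sequence by $2/c$. ■

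**LEMMA 2.3.** *Let $Y$ have* (N), *and let $V$ be a barrel with gauge $p$ and noncompact polar. There are a linear functional $F$ with $|F|\le p$, a number $\varepsilon\ge0$ and a Mackey null sequence $(d_k)$ such that, for every $g\in Y'$, the function $h=F+g-\varepsilon p$ has these properties:*

(a) $h(d_k)\to+\infty$;

(b) *every nonempty compact set $B$ absorbed by $V$ contains a point $x$ with $h(y-x)\le0$ for all $y\in B$.*

PROOF. The linear functionals $F$ with $|F|\le p$ form a pointwise compact set, whose continuous members make up $V^\circ$. So we can fix such an $F$ which is discontinuous.

*Case 1: $F$ is continuous on every compact set absorbed by $V$.* Put $\varepsilon=0$. To obtain (b), maximize $F+g$ on $B$. Lemma 2.2(iii) gives a Mackey null sequence with $F(d_k)\ge1$.

*Case 2: $F$ is discontinuous on some compact set absorbed by $V$.* Now Lemma 2.2(iii) gives a Mackey null sequence with $F(d_k)\ge1$ and $\sup_kp(d_k)<\infty$. Choose $\varepsilon>0$ with $\varepsilon p(d_k)\le\frac12$ for all $k$.

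To prove (b), put $G=F+g$, $p'=p+|g|$ and $C=\{h\ge0\}$. The seminorm $p'$ is lower semicontinuous and bounded on every translate of $B$. The convex cone $C$ is $p'$-closed, and on it
$$p'\le G+2p\le(1+2/\varepsilon)G.$$
After a translation, Lemma 2.1 yields $x\in E_C(B)$. If $y\in B$ and $h(y-x)>0$, then maximality gives $h(x-y)\ge0$. This is impossible, because $h$ is superadditive and $h(0)=0$.

In both cases $(F-\varepsilon p)(d_k)\ge\frac12$. Choose $r_k\to\infty$ with $(r_kd_k)$ bounded, and replace $d_k$ by $\sqrt{r_k}\,d_k$. The new sequence is Mackey null and satisfies (a). ■

The next proof combines countably many of these functions to build one admissible cone.

**THEOREM 2.2.** *Let $Y$ be a Hausdorff locally convex space with* (N), *and let $\mathcal S$ be a countable family of subsets of $Y'$. Then there is a bounded set $D\subseteq Y$ such that every member of $\mathcal S$ which is uniformly bounded on $D$ is small.*

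PROOF. Suppose not. List the members of $\mathcal S$ which are not small as $S_1,S_2,\dots$, allowing repetitions. Let $U_n=S_n^\circ\subseteq Y$. Then $Y$ is infinite-dimensional, and
$$\text{every bounded subset of }Y\text{ is absorbed by some }U_n.\tag{1}$$

I. *Reduction to finite codimension.* Let $I$ be the set of those $n$ for which $\operatorname{span}U_n$ has infinite codimension. A real linear space is not a finite union of proper subspaces. We can therefore choose linearly independent $e_1,e_2,\dots$ such that
$$e_k\notin\operatorname{span}(U_n\cup\{e_1,\dots,e_{k-1}\})\qquad(n\in I,\ n\le k).$$
Their span meets each $\operatorname{span}U_n$, $n\in I$, in a finite-dimensional space. By Lemma 2.2(i) it contains a bounded linearly independent sequence $(z_k)$, and no $U_n$ with $n\in I$ absorbs $D_0=\{z_k:k\ge1\}$.

Adjoining $D_0$ to a given bounded set, we see that (1) remains true when the indices in $I$ are discarded. After renumbering, we may thus assume that every $\operatorname{span}U_n$ has finite codimension. Put $d^0_k=z_k/k$.

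II. *Construction of barrels.* Suppose that bounded sets $D_0,\dots,D_{n-1}$ have been defined. Let $V_n$ be the closed absolutely convex hull of $U_n\cup D_0\cup\dots\cup D_{n-1}$ together with a finite set chosen to make $V_n$ absorbing. Every $f\in S_n$ is bounded on $V_n$, so $S_n\subseteq\bigcup_m mV_n^\circ$. Hence $V_n^\circ$ is not compact.

Let $p_n$ be the gauge of $V_n$, and take $F_n$, $\varepsilon_n$ and $(d^n_k)_k$ from Lemma 2.3. Choose $r^n_k\to\infty$ so that $D_n=\{r^n_kd^n_k:k\ge1\}$ is bounded. This completes the induction.

By construction, $p_n(d^i_k)\to0$ as $k\to\infty$ whenever $0\le i<n$. Whatever $g_n\in Y'$ we choose, the function $h_n=F_n+g_n-\varepsilon_np_n$ is superadditive and positively homogeneous, and for every $y\in Y$
$$\lim_k h_n(y+d^i_k)=h_n(y)\quad(0\le i<n),\qquad \lim_k h_n(y+d^n_k)=+\infty.\tag{2}$$

III. *Construction of the generators.* For $m\ge2$ fix an integer $j(m)$ with $1\le j(m)<m$. Do this so that every positive integer equals $j(m)$ for infinitely many even $m$ and for infinitely many odd $m$. We choose $y_1,g_1,y_2,g_2,\dots$, in this order, so that the $y_m$ are linearly independent and
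$$h_n(y_m)>0\quad\text{if }m\le n\text{ or }m\text{ is even}.\tag{3}$$

Start with $y_1=d^0_1$. Once $y_1,\dots,y_n$ are known, their independence allows us to choose $g_n\in Y'$ with $h_n(y_1)=\dots=h_n(y_n)=1$.

It remains to define $y_m$ for $m\ge2$. Write $j=j(m)$. Since $(d^0_k)$ is linearly independent, for any fixed $x$ the vector $x+d^0_k$ lies outside $\operatorname{span}\{y_1,\dots,y_{m-1}\}$ for all large $k$.

If $m$ is odd, put $y_m=-y_j+d^0_k$, with $k\ge m$ large enough to preserve independence.

If $m$ is even, put $x_j=y_j$, so that $h_n(x_j)>0$ for $j\le n<m$. For $i=j-1,\dots,1$ in turn, use (2) to choose $k_i\ge m$ such that $x_i=x_{i+1}+d^i_{k_i}$ satisfies
$$h_n(x_i)>0\qquad(i\le n<m).$$
Finally put $y_m=x_1+d^0_{k_0}$. Here $k_0\ge m$ is taken so large that independence is preserved and $h_n(y_m)>0$ for all $n<m$. This secures (3).

IV. *The cone.* Let $C$ be the convex cone generated by $y_2,y_4,y_6,\dots$. It is pointed, since these vectors are independent.

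Fix $j$, and let $m\to\infty$ subject to $j(m)=j$. For even $m$ we have $y_m=y_j+\sum_{i<j}d^i_{k_i}$ with all $k_i\ge m$, so $y_m\to y_j$. Thus all the $y_j$ belong to $\bar C$. For odd $m$ we have $y_m\to-y_j$, so all the $-y_j$ belong to $\bar C$ too. Hence $\bar C$ is a linear subspace.

By (3), every $h_n$ is strictly positive on $C\setminus\{0\}$. Let $B$ be nonempty and compact. By (1), some $V_n$ absorbs $B$. Lemma 2.3(b) gives $x\in B$ with $h_n\le0$ on $B-x$, and therefore $B\cap(x+C)=\{x\}$. So $C$ is admissible, contrary to (N). ■

In the opposite direction we have the following extension of the second half of Theorem 2.1 for locally convex spaces. The compact set is of the kind used in [20]. The shift by $v/n$ is a customary device for Fréchet–Urysohn spaces.

**PROPOSITION 2.1.** *If $\tau(Y,Y')$ is metrizable, then $Y$ has* (S). *If $Y$ has* (S), *then it has* (N).

PROOF. The first assertion holds because the Mackey topology is finer than the given one and has the same closed convex sets.

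Assume (S), and let $C$ violate (∗). There is a closed subspace $L$ in which $C\cap L$ is dense but not linear. The set $P=(C\cap L)\setminus(-C)$ is nonempty and convex, and $P+(C\cap L)\subseteq P$. So $P$ is dense in $L$.

Choose $v\in P$ and $g\in Y'$ with $g(v)=1$, and put $H=L\cap\ker g$. A convex open neighbourhood of a point of $H$ contains points of $P$ on both sides of $H$. Hence $P\cap H$ is dense in $H$. Applying (S) countably many times, we obtain a set $\{q_1,q_2,\dots\}\subseteq P\cap H$ whose closure contains every $-q_n$. The convex cone $C_0$ generated by this set has linear closure.

Put $u_n=n(q_1+\dots+q_n)$ and
$$A=\operatorname{conv}\bigcup_n\,(v/n+u_n+C_0).$$
Each $v/n$ lies in $\bar A$, and hence so does $0$. By (S) there are finite convex combinations
$$a_k=\sum_n\lambda_{kn}(v/n+u_n+c_{kn})\to0,\qquad c_{kn}\in C_0.$$
Then $g(a_k)=\sum_n\lambda_{kn}/n\to0$. The vectors $w_k=a_k-g(a_k)v$ belong to $C_0$ and tend to $0$.

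For fixed $N$ we eventually have $\sum_{n\ge N}\lambda_{kn}\ge\frac12$, and then $w_k-\frac12u_N\in C_0$. For each $c\in C_0$ there is an $N$ with $\frac12u_N-c\in C_0$. Thus $w_k-c\in C_0$ for all large $k$.

Passing to a subsequence, we may therefore assume that $w_1$ and all the differences $w_{k+1}-w_k$ lie in $q_1+C_0\subseteq P$. The compact set $B=\{0,w_1,w_2,\dots\}$ has $E_C(B)=\emptyset$. ■

**THEOREM 2.3.** *Let $Y$ be a real Hausdorff locally convex space satisfying at least one of* (H1), (H2), (H3). *The following are equivalent:*

(i) *every convex cone $C$ such that $E_C(B)\neq\emptyset$ for all nonempty compact $B\subseteq Y$ satisfies* (∗);

(ii) *$Y$ has* (S);

(iii) *the Mackey topology of $Y$ is metrizable.*

PROOF. By Proposition 2.1 and Remark 2.2, it is enough to assume (N) and prove that $Y'$ is small.

*Assume* (H1). Let $\pi:\mathbf N^{\mathbf N}\to Y'$ be a continuous surjection, and let $O$ run through a countable base of $\mathbf N^{\mathbf N}$. Let $\Omega$ be the union of those $O$ for which $\pi(O)$ is small. Then $\pi(\Omega)$ is small, so it suffices to show that the closed set $T=\mathbf N^{\mathbf N}\setminus\Omega$ is empty.

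Suppose that it is not. Take $D$ from Theorem 2.2 for the family of all sets $\pi(O\cap T)$. The function $\alpha\mapsto\sup_{y\in D}|\pi(\alpha)(y)|$ is finite and lower semicontinuous. By Baire's theorem it is bounded on some nonempty $O\cap T$. Then $\pi(O\cap T)$ is small, and so is $\pi(O)\subseteq\pi(O\cap T)\cup\pi(\Omega)$. This gives $O\subseteq\Omega$, a contradiction.

For the other two cases we recall a standard property of a resolution $\{A_\alpha\}$. Let $A_{\alpha|n}$ be the union of the $A_\beta$ for which $\beta$ agrees with $\alpha$ in the first $n$ places. There are countably many such unions, and
$$\text{a real function bounded on every }A_\beta\text{ is, for each }\alpha,\text{ bounded on some }A_{\alpha|n}.\tag{4}$$
Otherwise its absolute value would exceed $n$ at some $a_n\in A_{\beta_n}$, where $\beta_n$ agrees with $\alpha$ in the first $n$ places. The coordinatewise supremum $\gamma$ of the $\beta_n$ is finite, and $A_\gamma$ would contain all the $a_n$.

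*Assume* (H2), with resolution $\{A_\alpha\}$ of $Y'$. Take $D$ from Theorem 2.2 for the sets $A_{\alpha|n}$. Apply (4) to the function $f\mapsto\sup_D|f|$. It follows that every $A_\alpha$ lies in a small set $A_{\alpha|n}$. Hence $Y'$ is small.

*Assume* (H3), with resolution $\{A_\alpha\}$ of $Y$. Take $D$ from Theorem 2.2 for the sets $(A_{\alpha|n})^\circ$, and fix $\alpha$ with $D\subseteq A_\alpha$. For this $\alpha$, every $(A_{\alpha|n})^\circ$ is uniformly bounded on $D$, and hence small. By (4), $Y'=\bigcup_{m,n}m(A_{\alpha|n})^\circ$, so $Y'$ is small. ■

**REMARK 2.3.** The hypotheses, the condition (∗) and the Mackey topology depend only on the dual pair. So if (iii) fails, we can apply the theorem to the weak topology. We obtain a cone which violates (∗) and has maximal points in all nonempty *weakly* compact sets.

**COROLLARY 2.1.** *A barrelled space in $\mathfrak G$, for example an (LF)-space, has* (N) *if and only if it is metrizable. The weak\* dual of a Fréchet space $X$ has* (N) *if and only if $X$ is isomorphic to a reflexive Banach space.*

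PROOF. Barrelled spaces carry their Mackey topology, which gives the first assertion. The weak\* dual of $X$ has a fundamental sequence of bounded sets, so (H3) holds. By Baire's theorem, $X$ is a countable union of weakly compact discs exactly when it has a weakly compact neighbourhood of $0$. ■

For the next corollary we use three known facts (see [1, 13]):

- K-analytic spaces are Lindelöf and are preserved by finite products and continuous Hausdorff images.
- A K-analytic space with a coarser metrizable topology is Souslin.
- If all finite powers of $X$ are Lindelöf, then $C_p(X)$ has countable tightness.

**COROLLARY 2.2.** *If $Y'$ is K-analytic, then* (N) *and* (S) *are equivalent. They hold if and only if every closed separable subspace of $Y$ has a metrizable Mackey topology.*

PROOF. In any space, (N) passes to a closed subspace $Z$. Indeed, if $C\subseteq Z$ and $0\in B$, then $E_C(B\cap Z)\subseteq E_C(B)$. So a cone admissible in $Z$ is admissible in $Y$.

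If $Z$ is also separable, then $Z'$ is a continuous image of $Y'$ and has a coarser metrizable topology. It is therefore Souslin, and Theorem 2.3 shows that (N) implies the stated condition.

Conversely, assume that condition, and let $y\in\bar A$ with $A$ convex. In its weak topology $Y$ is a subspace of $C_p(Y')$, so $y$ is in the weak closure of a countable set $A_0\subseteq A$. Apply Proposition 2.1 to $\operatorname{conv}A_0$ in the closed span of $A_0$. This gives (S), and hence (N). ■

**COROLLARY 2.3.** *For a Souslin Tychonoff space $X$, the space $C_p(X)$ has* (N) *if and only if $X$ is countable. For a compact Hausdorff space $K$, the space $C_p(K)$ has* (N) *if and only if $K$ is scattered.*

PROOF. The dual of $C_p(X)$ is the union of continuous images of the spaces $(\mathbf R\times X)^n$, so (H1) holds. Every space $C_p(X)$ carries its Mackey topology (see [18, Lemma 3]), and it is metrizable exactly when $X$ is countable.

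If $K$ is scattered, then $C_p(K)$ is Fréchet–Urysohn [1] and Proposition 2.1 applies. Otherwise $K$ maps continuously onto $[0,1]$. Then $C_p([0,1])$ embeds as a closed subspace of $C_p(K)$, and (N) fails. ■

An uncountable scattered compact space thus shows that the hypotheses of Theorem 2.3 cannot simply be omitted. For separable function spaces, set theory enters. Recall that $X\subseteq[0,1]$ has *strong measure zero* if, for any positive numbers $\varepsilon_1,\varepsilon_2,\dots$, it can be covered by intervals of these lengths. Gerlits and Nagy [10] obtained the next conclusion when $C_p(X)$ is Fréchet–Urysohn.

**PROPOSITION 2.2.** *If $X\subseteq[0,1]$ and $C_p(X)$ has* (N), *then $X$ has strong measure zero.*

PROOF. By grouping the $\varepsilon_i$ into finite blocks, it suffices to prove the following. Given $\delta_n>0$ for $n\ge2$, there is a cover of $X$ consisting of at most $n2^{n+1}$ intervals of length at most $\delta_n$ for each $n$.

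Let $\mathcal I_n$ be a finite partition of $[0,1]$ into nondegenerate intervals of length at most $\delta_n$. Let $\Phi_n$ consist of the continuous functions $X\to[0,1]$ which vanish outside a union of at most $n$ members of $\mathcal I_n$. On any set of at most $n/2$ points of $X$, some member of $\Phi_n$ equals $1$. Hence the constant $1$ is in the closure of $\Phi=\operatorname{conv}\bigcup_{n\ge2}\Phi_n$.

Apply Lemma 2.2(ii) with $W=\{y:\sup_X|y|\le1\}$, $A=1-\Phi$ and $\eta=\frac14$. We obtain $\psi_k\in\Phi$ with $\liminf_k\psi_k(x)\ge\frac34$ for all $x\in X$.

Since $0\in\Phi_n$, we can write $\psi_k$ as a finite sum $\sum_n\psi_{kn}$ with $\psi_{kn}\in\operatorname{conv}\Phi_n$. The suprema of $\psi_{kn}$ on the members of $\mathcal I_n$ meeting $X$ add up to at most $n$. So the family $\mathcal J_{kn}$ of those members on which $\psi_{kn}$ takes a value at least $2^{-n}$ has at most $n2^n$ elements. As $\sum_{n\ge2}2^{-n}=\frac12$, each $x\in X$ is covered by $\bigcup_n\mathcal J_{kn}$ for all large $k$.

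By a diagonal argument we may assume that, for each $n$, the family $\mathcal J_{kn}$ equals a fixed $\mathcal J_n$ for all large $k$. Passing to a further subsequence, we find $1=N_0<N_1<\cdots$ such that $\mathcal J_{kn}=\mathcal J_n$ for $n\le N_{k-1}$ and $\mathcal J_{kn}=\emptyset$ for $n>N_k$. For each $n$, the family $\bigcup_k\mathcal J_{kn}$ now has at most $n2^{n+1}$ members. Together these families cover $X$. ■

**COROLLARY 2.4.** *If ZFC is consistent, it does not decide whether $C_p(X)$ has* (N) *for some uncountable $X\subseteq[0,1]$.*

PROOF. In Laver's model [15] all sets of strong measure zero are countable, so Proposition 2.2 excludes such an $X$. Under the continuum hypothesis there is an uncountable $X\subseteq[0,1]$ for which $C_p(X)$ is Fréchet–Urysohn [9, 10], and Proposition 2.1 gives (N). ■

We have proved that (N) implies (S) under each of (H1)–(H3), and when $Y'$ is K-analytic. We do not know whether it does so in every locally convex space.
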